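# Growing Loops at Random: A Short Proof that Fast Loop Decay Makes the Belief Propagation Cluster Expansion Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) approximates the contraction of a tensor network, and a cluster expansion corrects it order by order. A theorem of Midha and Zhang states that this expansion converges exponentially fast when the loop corrections decay quickly enough. We give a short, self-contained proof with a slightly better threshold. Consider a network normalized by a BP fixed point, on a graph with $n$ vertices and maximum degree $\Delta\ge2$. If every connected loop $l$ satisfies $|Z_l|\le e^{-c|l|}$ with $c>c_*=\log(3(\Delta-1))$, then the expansion converges absolutely to a logarithm of the contraction, with error at most $\frac n3e^{-(c-c_*)(m+1)}$ at order $m$. The proof uses two estimates: the outcomes of a random loop-growing process have total probability at most one, and a linear recursion obeys a maximum principle.

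## I. Introduction

Many quantities in statistical mechanics and quantum information are contractions of tensor networks. On a tree, belief propagation (BP) evaluates such a contraction exactly by passing vectors along the edges. On a graph with cycles it gives only an approximation. The discrepancy is a finite sum of *loop corrections* $Z_l$, one for each subgraph $l$ without dangling edges [1, 2].

Midha and Zhang [3] correct BP by expanding the logarithm of the contraction $\mathcal Z$ in *clusters* of overlapping loops. Their main theorem concerns a network with $n$ vertices and maximum degree $\Delta$, normalized by a BP fixed point. Writing $|l|$ for the number of edges of $l$, it assumes

$$
|Z_l|\le e^{-c|l|},\qquad c>c_0=\log\big(2(\Delta-1)\big)+\tfrac12 .
$$

It concludes that the cluster expansion converges absolutely and that its truncation $\tilde F_m$ at order $m$ satisfies

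$$
|\log\mathcal Z-\tilde F_m|\le n\,e^{-(c-c_0)(m+1)}. \tag{1}
$$

In this work we prove the theorem from scratch, with $n$ replaced by $n/3$ and $c_0$ by the smaller constant $c_*=\log(3(\Delta-1))$. Besides the two standard identities that set up the expansion, the proof has two steps. (1) We grow a loop at random, with one choice of direction and one coin toss per edge. This bounds the total weight of all loops through a vertex at once. (2) We turn that bound into absolute convergence using only the triangle inequality and a maximum principle.

### A. Comparison with existing work

The loop series is due to Chertkov and Chernyak [1], and its tensor network form to Evenbly et al. [2]. Macris and Vuffray [4] had earlier applied polymer expansions to the loop series of graphical codes. The proof in Ref. [3] combines a count of connected subgraphs with the Kotecký–Preiss theorem [5], which it cites. Later work on quantum states [6, 7] builds on the result of Ref. [3].

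The shortest route we know from the literature replaces Kotecký–Preiss by the Gruber–Kunz criterion [8, 9], as proved by Bissacot, Fernández and Procacci [10, Sec. 3] following Dobrushin and Miracle-Solé. After the same two identities, that route has four steps:

1. Bound the number of connected subgraphs of each size [11].
2. Sum over sizes and tune a free parameter.
3. Bound ratios of partition functions at negative weights by induction.
4. Prove that the cluster coefficients alternate in sign, to deduce absolute convergence.

Here Lemma S.2 replaces the first two steps and Lemma S.3 replaces the last two.

The recursion in Lemma S.3 is the Kirkwood–Salsburg equation of Gruber and Kunz [8], and the bound it gives is a known case of their criterion in its extended form [9, 10]. We derive it with the familiar maximum argument for diagonally dominant linear systems, applied to truncated coefficient sums. We have not found Lemma S.2 in the literature. It combines two classical ideas: ear decompositions [12], and bounding the number of lattice animals by summing probabilities [13].

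Lemma S.2 also justifies the explicit constant in Eq. (1). The loop count in the October 2025 text of Ref. [3] uses two assertions: a loop with $k$ edges has at most $k/2$ vertices, and at most $(\Delta-1)^m$ connected subgraphs with $m$ edges contain a given vertex. The first fails for a cycle. The second fails in a regular tree, where $\Delta(\Delta-1)^{m-1}$ paths start at each vertex. The valid general bound $(e\Delta)^m$ [11] still gives a threshold $\Theta(\log\Delta)$ in the same computation, but one larger than $c_0$. We reach $c_*<c_0$ by using the absence of dangling edges.

### B. Organization

Section II sets up BP and derives the loop series. Section III defines the cluster expansion and states the theorem. Section IV discusses its scope. The Supplementary Material contains the proof, which relies on no external result.

## II. Belief Propagation

### A. Tensor networks

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and maximum degree $\Delta\ge2$. (Smaller degree leaves no loops.) Write $\mathcal N(v)$ for the set of neighbors of $v$. Each edge carries an index with finitely many values, and each vertex $v$ carries a complex tensor $T_v$ with one leg per incident edge. The symbol $\star$ denotes contraction, without complex conjugation. The *partition function* is $\mathcal Z=\star_{v\in V}T_v$.

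### B. Belief propagation

A *BP fixed point* assigns a vector $\mu_{v\to w}$ to each directed edge so that

$$
\Big(\bigotimes_{u\in\mathcal N(v)\setminus\{w\}}\mu_{u\to v}\Big)\star T_v\quad\text{is a scalar multiple of}\quad\mu_{v\to w}. \tag{2}
$$

The network is *normalized by the fixed point* if, for all edges and vertices,

$$
\mu_{v\to w}\star\mu_{w\to v}=1,\qquad\Big(\bigotimes_{u\in\mathcal N(v)}\mu_{u\to v}\Big)\star T_v=1. \tag{3}
$$

As in Ref. [3], these contractions are taken to be nonzero, and Eq. (3) is arranged by rescaling the messages and tensors. This divides $\mathcal Z$ by its BP approximation. We work with the normalized network throughout.

### C. Loop series expansion

On an edge $vw$, split the contraction of a vector $a$ at $v$ with a vector $b$ at $w$ as

$$
a\star b=(a\star\mu_{w\to v})(\mu_{v\to w}\star b)+\mathcal P^\perp_{vw}(a,b). \tag{4}
$$

The first term is the *vacuum*, and the equation defines $\mathcal P^\perp_{vw}$. By Eq. (3), $\mathcal P^\perp_{vw}(a,b)$ vanishes if $a=\mu_{v\to w}$ or $b=\mu_{w\to v}$. For $A\subseteq E$, let $Z_A$ be the contraction with $\mathcal P^\perp$ on the edges of $A$ and the vacuum on all other edges.

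**Definition II.1 (Loops).** A *loop* $l$ is a nonempty connected subgraph of $G$ in which every vertex has degree at least two. Its vertex set is $V(l)$, its *weight* $|l|$ is its number of edges, and its *correction* is $Z_l=Z_{E(l)}$. We write $l\ni v$ for $v\in V(l)$. A family of loops is *compatible* if its members are pairwise vertex-disjoint.

Our loops are the connected generalized loops of Ref. [3].

**Lemma II.1 (Loop series).** With the empty family contributing $1$,

$$
\mathcal Z=\sum_{\Gamma\text{ compatible}}\ \prod_{l\in\Gamma}Z_l .
$$

*Proof.* Inserting Eq. (4) on every edge gives $\mathcal Z=\sum_{A\subseteq E}Z_A$. A vacuum term cuts its edge and feeds each endpoint its incoming message. Hence vertices not touched by $A$ contribute $1$, and $Z_A$ factors over the connected components of $A$. If a vertex $v$ lies on exactly one edge $vw$ of $A$, then by Eq. (2) it feeds a multiple of $\mu_{v\to w}$ into $\mathcal P^\perp_{vw}$, so $Z_A=0$. In each remaining term the components of $A$ are loops. ∎

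## III. Cluster Expansion

### A. Intuition behind the proof

The response of $\log\mathcal Z$ to one loop correction is a ratio of partition functions, in whose numerator the vertices of that loop are forbidden. Suppose that forbidding a vertex costs at most a factor of two. A loop then has effective weight $2^{|V(l)|}|Z_l|$. The supposition is self-consistent if the effective weights through each vertex sum to at most one. We obtain this by bounding them by the probabilities of mutually exclusive events.

### B. Formal definition and main result

**Definition III.1 (Clusters).** A *cluster* $\mathbf W$ is a nonempty finite multiset of loops. If $l$ has multiplicity $\eta_l$ in $\mathbf W$, we set

$$
n_{\mathbf W}=\sum_l\eta_l,\qquad|\mathbf W|=\sum_l\eta_l|l|,\qquad\mathbf W!=\prod_l\eta_l!,\qquad Z_{\mathbf W}=\prod_lZ_l^{\eta_l}.
$$

**Definition III.2 (Ursell function).** The *interaction graph* $G_{\mathbf W}$ has one node for each copy of each loop. Two nodes are adjacent when their loops share a vertex, which includes the case of equal loops. The *Ursell function* is

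$$
\phi(\mathbf W)=\frac1{\mathbf W!}\sum_C(-1)^{|E(C)|},
$$

where $C$ runs over the connected spanning subgraphs of $G_{\mathbf W}$.

If $G_{\mathbf W}$ is disconnected then $\phi(\mathbf W)=0$, so only connected clusters contribute to the sums below.

**Definition III.3 (Truncated cluster expansion).** For an integer $m\ge0$,

$$
\tilde F_m=\sum_{|\mathbf W|\le m}\phi(\mathbf W)Z_{\mathbf W}.
$$

**Theorem III.1 (Convergence).** *Consider a tensor network normalized by a BP fixed point, on a simple graph with $n$ vertices and maximum degree $\Delta\ge2$. Suppose that every loop satisfies $|Z_l|\le e^{-c|l|}$, where*

$$
c\ge c_*=\log\big(3(\Delta-1)\big).
$$

*Then $\mathcal Z\ne0$, and $\sum_{\mathbf W}\phi(\mathbf W)Z_{\mathbf W}$ converges absolutely to a logarithm of $\mathcal Z$, denoted $\log\mathcal Z$. For every integer $m\ge0$,*

$$
|\log\mathcal Z-\tilde F_m|\le\frac n3\,e^{-(c-c_*)(m+1)}. \tag{5}
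$$

Since $3<2\sqrt e$, we have $c_*<c_0$. Theorem III.1 therefore implies Eq. (1) for every $\Delta\ge2$, every $c>c_0$ and every $m$. The branch of the logarithm is the one reached continuously from $\log1=0$ along the corrections $tZ_l$, $0\le t\le1$. For real corrections it is the real logarithm.

### C. Toy example

Let $l$ be two triangles joined by an edge, so that it has six vertices and seven edges. We can draw it in two strokes, or *ears*, each ending as soon as it reaches a vertex already drawn. The first goes around one triangle. The second crosses the joining edge, goes around the other triangle, and closes on itself.

No decision is needed about when to end a stroke, because a loop always continues through a new vertex. Apart from directions, we record only one decision to start a further ear and six decisions that a vertex is finished. That is seven decisions, one per edge. Giving the two kinds probabilities $1/3$ and $2/3$ produces $2^6/3^7=2^{|V(l)|}3^{-|l|}$. This supplies the factor of two per vertex needed in Section III A, and it explains the $3$ in $c_*$.

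## IV. Discussion

The proof reduces convergence to one inequality about the graph alone, Eq. (S4). That inequality also bounds the number of terms in $\tilde F_m$. The series $\rho_S$ defined below have integer coefficients, so Eq. (S3) shows that $n_{\mathbf W}\phi(\mathbf W)$ is an integer. By Eq. (S4), at most $\frac n3\big(3(\Delta-1)\big)^m$ clusters of weight at most $m$ have a nonzero Ursell function.

Like the theorem of Ref. [3], ours assumes a fixed point with decaying loop corrections. Sufficient conditions for this are studied in Ref. [7]. We do not claim that the constant $3$ is optimal.

# Supplementary Material

## Convergence via Randomly Grown Loops

### A. Formal expansion of the logarithm

Introduce a variable $z_l$ for each of the finitely many loops, and write $z^{\mathbf W}=\prod_lz_l^{\eta_l}$. Define

$$
\Xi=\sum_{\Gamma\text{ compatible}}\ \prod_{l\in\Gamma}z_l,\qquad F=\sum_{\mathbf W}\phi(\mathbf W)z^{\mathbf W}.
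$$

The next identity is Mayer's classical expansion (see Ref. [14]). We include its standard proof.

**Lemma S.1 (Exponential formula).** *As formal power series, $e^F=\Xi$.*

*Proof.* For a graph $C$ on $\{1,\dots,k\}$, put

$$
w(C)=(-1)^{|E(C)|}\sum z_{l_1}\cdots z_{l_k},
$$

summed over the tuples in which $l_i$ and $l_j$ share a vertex whenever $ij\in E(C)$. Consider $\sum_{k\ge0}\frac1{k!}\sum_Cw(C)$.

For a fixed tuple, $E(C)$ ranges over all subsets of the intersecting pairs, so the signs cancel unless there is no such pair. The sum therefore equals $\Xi$.

A cluster of $k$ loops has $k!/\mathbf W!$ orderings, so the connected graphs contribute $F$. Moreover, $w$ is multiplicative over components. A graph with $r$ components has $r!$ orderings of them, and ordered label sets of sizes $k_1,\dots,k_r$ can be chosen in $k!/(k_1!\cdots k_r!)$ ways. Hence the graphs with $r$ components contribute $F^r/r!$, and the sum also equals $e^F$. ∎

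### B. Probabilistic estimate on loops

From now on, set

$$
x=e^{-c_*}=\frac1{3(\Delta-1)},\qquad p_l=2^{|V(l)|}x^{|l|}.
$$

**Lemma S.2 (Random loops).** *For every vertex $v$, $\ \sum_{l\ni v}p_l\le1$.*

*Proof.* We grow a random subgraph $H$, starting from the single vertex $v$. To *add an ear* at $u\in V(H)$, walk from $u$ as follows. Choose uniformly an edge at the current vertex that is not in $H$, cross it, and add it and its endpoint to $H$. Stop if that endpoint was already in $H$, and otherwise continue. If no edge is available, the experiment ends with no output.

First add an ear at $v$. Then, as long as $H$ has an unretired vertex, take the first one in a fixed ordering of $V$ and toss a coin:

- with probability $2/3$, retire the vertex;
- with probability $1/3$, add an ear at it.

Output $H$ once all its vertices are retired.

Fix a loop $l\ni v$ and an edge of $l$ at $v$. Consider a run that starts with this edge, uses only edges of $l$, and retires the selected vertex exactly when all its edges in $l$ are already in $H$. Such a run exists. Indeed, an ear never gets stuck, since a newly reached vertex has one edge in $H$ and at least two in $l$. The run outputs $l$, because $l$ is connected.

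Each ear adds one more edge than it adds vertices, so the run has $|l|-|V(l)|+1$ ears. The first needs no toss. The coin thus calls for $|V(l)|$ retirements and $|l|-|V(l)|$ ears. The first edge is chosen among at most $\Delta$ edges. Every later edge is chosen among at most $\Delta-1$, since the current vertex already has an edge in $H$. As $l$ offers at least two first edges,

$$
\Pr[\text{output}=l]\ \ge\ \frac2\Delta\Big(\frac1{\Delta-1}\Big)^{|l|-1}\Big(\frac23\Big)^{|V(l)|}\Big(\frac13\Big)^{|l|-|V(l)|}=\frac{2(\Delta-1)}\Delta\,p_l\ \ge\ p_l .
$$

These events are disjoint for distinct $l$. ∎

### C. Convergence via a maximum principle

For $S\subseteq V$, let $\Xi_S$ be the part of $\Xi$ in which all loops avoid $S$. Since $\Xi$ has constant term $1$, the quotient $\rho_S=\Xi_S/\Xi$ is a formal power series, and $\rho_\emptyset=1$. For any series $f=\sum f_{\mathbf W}z^{\mathbf W}$, including a possible constant term, put

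$$
\|f\|=\sum|f_{\mathbf W}|\,x^{|\mathbf W|}.
$$

**Lemma S.3 (Cost of forbidding vertices).** *For every $S\subseteq V$, $\ \|\rho_S\|\le2^{|S|}$.*

*Proof.* Let $v\notin S$. A compatible family avoiding $S$ either avoids $v$ or has exactly one loop through $v$. Splitting $\Xi_S$ accordingly and dividing by $\Xi$ gives

$$
\rho_{S\cup\{v\}}=\rho_S-\sum_{l\ni v,\ V(l)\cap S=\emptyset}z_l\,\rho_{S\cup V(l)}. \tag{S1}
$$

Fix $m\ge0$, and let $\|f\|_m$ be the finite part of the sum $\|f\|$ with $|\mathbf W|\le m$. It obeys the triangle inequality and $\|z_lf\|_m\le x^{|l|}\|f\|_m$. Put $h(S)=2^{-|S|}\|\rho_S\|_m$ and $M=\max_Sh(S)$. Equation (S1) and Lemma S.2 give

$$
2h(S\cup\{v\})\ \le\ h(S)+M\sum_{l\ni v}p_l\ \le\ h(S)+M. \tag{S2}
$$

So if $S\cup\{v\}$ attains the maximum, then $S$ does too. Removing vertices one at a time yields $M=h(\emptyset)=1$. Now let $m\to\infty$. ∎

*Proof of Theorem III.1.* We have $\partial\Xi/\partial z_l=\Xi_{V(l)}$, so differentiating $e^F=\Xi$ gives $\partial F/\partial z_l=\rho_{V(l)}$. Multiply by $z_l$ and sum over $l$:

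$$
\sum_{\mathbf W}n_{\mathbf W}\,\phi(\mathbf W)z^{\mathbf W}=\sum_lz_l\,\rho_{V(l)}. \tag{S3}
$$

Every loop has at least three vertices. Lemmas S.3 and S.2 therefore give

$$
\sum_{\mathbf W}n_{\mathbf W}\,|\phi(\mathbf W)|\,x^{|\mathbf W|}\ \le\ \sum_lp_l\ \le\ \frac13\sum_{v\in V}\sum_{l\ni v}p_l\ \le\ \frac n3. \tag{S4}
$$

By hypothesis, $|Z_{\mathbf W}|\le x^{|\mathbf W|}e^{-(c-c_*)|\mathbf W|}$. Since $n_{\mathbf W}\ge1$, for every $m\ge0$ we obtain

$$
\sum_{|\mathbf W|>m}|\phi(\mathbf W)Z_{\mathbf W}|\ \le\ \frac n3\,e^{-(c-c_*)(m+1)}. \tag{S5}
$$

The case $m=0$ says that $F$ converges absolutely at $z_l=Z_l$. We may therefore substitute these values in $e^F=\Xi$, whose right side becomes $\mathcal Z$ by Lemma II.1. Thus $\mathcal Z\neq0$, the series sums to a logarithm of $\mathcal Z$, and Eq. (S5) gives Eq. (5). The same bounds hold uniformly at $z_l=tZ_l$ for $0\le t\le1$, which identifies the branch. ∎
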